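# Sequential Metropolis Dynamics Reaches the Ground State Energy of the Sherrington–Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the single-spin Metropolis algorithm can reach the ground state energy of the Sherrington–Kirkpatrick (SK) model, to any fixed accuracy, in a number of updates linear in the system size. The dynamics is a systematic scan in which the sites visited and the temperature of each pass are prescribed in advance, independently of the couplings. Its only memory is the current configuration. Two temperatures suffice, and both may be arbitrarily high. The result follows from a simulation theorem. On every coupling matrix with bounded norm, small entries and nearly orthonormal rows, such a scan reproduces any first-order algorithm, including approximate message passing, up to a gauge symmetry. The proof amplifies the memory term of dynamical mean-field theory until a small set of spins can serve as a read-write register for the others. The schedules are long and not monotone.

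## 1 Introduction

We ask how much energy a single-spin dynamics can gain in the SK model [SK75] in linear time. Let $J$ be a symmetric $N\times N$ matrix with zero diagonal and independent $\mathcal N(0,1/N)$ entries above it. The *energy*, which we seek to maximize, is
$$H(\sigma)=\tfrac12\langle\sigma,J\sigma\rangle,\qquad \sigma\in\{\pm1\}^N .$$
By the Parisi formula [Gue03, Tal06], $\frac1N\mathbb E\max_\sigma H(\sigma)$ converges to a constant $E_*\approx0.763$.

Dandi, Gamarnik, Pernice and Zdeborová [DGPZ25] studied the *systematic scan*, which passes through the spins in a fixed order and updates each one according to its local field. For a block version of this dynamics they derived exact equations for any constant number of passes. Their numerical solution indicates that some positive temperatures outperform zero temperature, and they propose their framework as a way to study the limits of local heuristics.

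This leads to the question of the best energy available to a scan whose parameters may vary from pass to pass and from site to site. Message-passing algorithms reach $E_*$, but they keep real numbers at every site and round only at the end. A scan has one bit per site. That bit must serve as its memory, as its only means of querying $J$, and as its answer.

We show that this restriction costs no energy. For every $\varepsilon>0$ there is a constant $T$, and for each large $N$ a list of at most $TN$ pairs (site, temperature) that does not depend on $J$, such that the Metropolis algorithm following this list has expected final energy at least $(E_*-\varepsilon)N$. The list consists of $T$ in-order passes, each of which skips some sites. It uses two inverse temperatures $\beta_0<\beta$, where $\beta>0$ is arbitrary. In particular, both may lie deep in the paramagnetic phase. More generally, such scans simulate all first-order algorithms on a deterministic class of matrices.

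The constant $T$ is very large, and we do not estimate it. The proof uses the Metropolis acceptance rule, the freedom to skip sites, and repeated reheating. It does not cover heat-bath updates or monotone cooling.

### 1.1 Prior work in physics and probability

The non-rigorous theory of Cugliandolo and Kurchan [CK94] predicts that relaxational dynamics in the SK model approaches the equilibrium energy; see also [Kab26]. Parisi [Par03] simulated several zero-temperature rules. Erba, Behrens, Krzakala and Zdeborová [EBKZ24] estimate that the sequential quench stops near $0.726$, while the reluctant rule, which takes order $N^2$ flips, is compatible with $E_*$. They ask whether elementary spin-flip algorithms can reach $E_*$. Our update rule is elementary, but our schedule is not, and we do not settle their question for quenches.

Rigorous results include the limiting energy of Langevin dynamics in pure spherical models [Sel24] and exponentially slow worst-case mixing in the SK model at low temperature [Sel25]. We know of no earlier proof that a Metropolis or Glauber chain for $H$ on $\{\pm1\}^N$ reaches $E_*$ in polynomial time under any schedule chosen independently of $J$.

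### 1.2 Prior work in theoretical computer science

Montanari [Mon19] showed that approximate message passing (AMP) reaches $E_*$, assuming full replica symmetry breaking. Lopatto [Lop26] has since proved that assumption. These two results supply the algorithm that we simulate. A fully polynomial approximation algorithm appears in [HCKO26]. The result closest in spirit to ours is [OAI26], which shows that the quantum approximate optimization algorithm attains $E_*$ with suitable disorder-independent angles.

Annealing with a prescribed visiting order goes back to Geman and Geman [GG84]. Its classical convergence theory [Haj88] concerns a fixed system in the long-time limit, and optimal finite schedules need not be monotone [HS89]. For the SK model, simulated annealing is now known to sample in polynomial time for $\beta<1$ [HLY26, DHMR26]. The equilibrium energy there is $\beta/2<1/2$.

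### 1.3 The proof technique

In the effective process of [DGPZ25], the field on a spin is a Gaussian term plus a linear function of the past values of that spin. The second term shows that the rest of the system remembers the spin. We make this term dominate the first.

At infinite temperature, a Metropolis update is a deterministic flip. Flips let us reverse the background field on a spin while keeping the field of a chosen small set $A$. Alternating the two signs of the background cancels it, much as in a spin echo [Hah50]. Under the Metropolis rule, the resulting response to $A$ is unbounded as the number of alternations grows. A set $W$ that has responded in this way later produces a field on $A$ from which the old spins of $A$ can be read. Using $W$ as scratch space, we implement general update rules.

The scratch space is far too small to hold an iterate of AMP. We therefore recompute iterates whenever they are needed, as in space-bounded computation [Sav70]. To multiply an iterate by $J$, we save a small set of spins, overwrite it with part of the iterate, measure the resulting field, and restore it. This use of occupied memory resembles catalytic computation [BCKLS14].

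Two further ingredients have precedents. Alternating a flip with a Metropolis update is the single-qubit cooling protocol of [ALP19]. Our bound on interactions within a pass adapts the random-submatrix argument of [RV07].

### 1.4 Notational conventions

For $S\subseteq[N]$, let $\Pi_S$ be the coordinate projection, and write $x_S=\Pi_Sx$ and $M_{SS'}=\Pi_SM\Pi_{S'}$. Products and functions of vectors are taken entrywise. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|M\|_{\infty\to1}=\max_{\|y\|_\infty\le1}\|My\|_1$. We set $\operatorname{cl}(x)=\max(-1,\min(1,x))$ and $\operatorname{sign}(0)=1$.

The fraction of sites at which two configurations differ is $\mathsf d(\sigma,\sigma')$. For two laws, $\mathsf d$ is the least expected value of this fraction over all couplings.

### 1.5 Paper organization

Section 2 states the results and derives the consequence for the SK model. Section 3 collects preliminary lemmas. Sections 4–6 prove the simulation theorem. The appendix contains one random matrix estimate.

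## 2 Main result

A *Metropolis update* of site $i$ at inverse temperature $b$ flips $\sigma_i$ with probability
$$\min\{1,e^{-2b\sigma_ih_i}\},\qquad h_i=(J\sigma)_i .$$
A *schedule* consists of a finite set $\Lambda$ and subsets $\Lambda_1,\dots,\Lambda_T\subseteq\Lambda$, each marked *hot* or *cold*. It depends on neither $N$ nor $J$.

**Algorithm 1 (Scheduled Metropolis scan).**

1. Draw i.i.d. uniform labels $\ell_1,\dots,\ell_N\in\Lambda$ and an independent uniform ordering $\prec$ of $[N]$.
2. For $t=1,\dots,T$, go through the sites in the order $\prec$ and apply a Metropolis update to each $i$ with $\ell_i\in\Lambda_t$. Use inverse temperature $\beta_0$ if the pass is hot and $\beta$ if it is cold.

Each field is computed from the current configuration, so there is no block approximation.

### 2.1 Main theorem

**Definition 1.** A symmetric matrix $J$ with zero diagonal is *$(K,\delta)$-admissible* if
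$$\|J\|\le K,\qquad \max_{i,j}|J_{ij}|\le\delta,\qquad \max_{i,j}|(J^2-I)_{ij}|\le\delta .$$

For every $\delta>0$, standard tail bounds show that the SK matrix is $(3,\delta)$-admissible with probability tending to one. Large normalized symmetric conference matrices are deterministic examples.

**Definition 2.** A *first-order algorithm* is given by a finite set $\Omega$ and Lipschitz functions $F_t(\omega;\cdot):\mathbb R^{t-1}\to[-1,1]$, for $\omega\in\Omega$ and $1\le t\le t_*$. It draws independent uniform $\omega_i\in\Omega$ and $g_i\in\{\pm1\}$, computes
$$z_i^t=g_i\,F_t\big(\omega_i;\,g_i(Jz^1)_i,\dots,g_i(Jz^{t-1})_i\big),\tag{1}$$
and outputs independent spins with means $z_i^{t_*}$.

The signs amount to running the usual iteration on the matrix $(g_iJ_{ij}g_j)$ and multiplying the result by $g$. They are needed because Metropolis dynamics commutes with this gauge transformation. In the SK model they do not change the law of the output energy.

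**Theorem 1.** *Fix a first-order algorithm, $K\ge1$, $\beta\in(0,\infty)$ and $\varepsilon>0$. There are a schedule and $\delta>0$ with the following property. For every $N$, every $(K,\delta)$-admissible $J$, every $\beta_0\in[0,\delta]$ and every initial configuration, the output laws of Algorithm 1 and of the first-order algorithm are within distance $\varepsilon$ in $\mathsf d$.*

### 2.2 Energy achieved by the dynamics

**Theorem 2.** *Let $J$ be the SK matrix, and fix $\beta\in(0,\infty)$ and $\varepsilon>0$. There are a schedule and $\delta>0$ such that, for every $\beta_0\in[0,\delta]$, the output $\sigma$ of Algorithm 1 satisfies*
$$\liminf_{N\to\infty}\frac1N\,\mathbb EH(\sigma)\ge E_*-\varepsilon .$$
*The initial configuration is arbitrary and may depend on $J$. If it is uniform and independent of $J$, the same bound holds with the ordering $1,\dots,N$ and suitable deterministic labels.*

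We use the following result of [Mon19, Sections 2 and 3]. It is proved there under the assumption that, at all sufficiently low temperatures, the support of the Parisi measure is an interval $[0,q]$. The preprint [Lop26, Theorem 1.1] proves this for all inverse temperatures above $1$. Theorem 1 uses neither result.

**Theorem A.** *Let $\bar J$ be $J$ plus an independent diagonal matrix with i.i.d. $\mathcal N(0,2/N)$ entries. For every $\eta>0$ there are $c>0$, bounded Lipschitz functions $f_0,\dots,f_k$, and an AMP iteration*
$$u^{j+1}=\bar Jf_j(u^0,\dots,u^j)-\sum_{l=1}^jb_{j,l}\,f_{l-1}(u^0,\dots,u^{l-1})$$
*with the following properties. The vector $u^0$ is independent of $\bar J$ and has i.i.d. square-integrable entries. The scalars $b_{j,l}$ converge in probability to constants. With probability tending to one, $z=c\sum_{j=1}^kf_j(u^0,\dots,u^j)$ satisfies*
$$\tfrac12\langle z,\bar Jz\rangle\ge(E_*-\eta)N,\qquad\|z-\operatorname{cl}(z)\|^2\le\eta N .$$

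*Proof of Theorem 2.* In Theorem A, replace $\bar J$ by $J$ and the $b_{j,l}$ by their limits. Also approximate $u_i^0$ in $L^2$ by a function of a uniform variable on a finite set. The iteration is Lipschitz and $\|\bar J-J\|\to0$ in probability. So with probability tending to one, these changes move $z$ by an arbitrarily small multiple of $\sqrt N$.

Take the vectors $f_j(u^0,\dots,u^j)$, rescaled into $[-1,1]^N$, as iterates, followed by $\operatorname{cl}(z)$. After inserting the signs $g_i$, this is a first-order algorithm. Independent rounding preserves the expected energy, because $J$ has zero diagonal. Since $|H|/N\le\|J\|/2$ is uniformly integrable, the algorithm has expected energy at least $(E_*-C\sqrt\eta)N$ for large $N$.

Apply Theorem 1 with $K=3$ and accuracy $\eta$, and use
$$|H(\sigma)-H(\sigma')|\le2N\|J\|\sqrt{\mathsf d(\sigma,\sigma')}.$$
Taking $\eta$ small gives the first claim. From a uniform start, exchangeability shows that the expected energy is the same for every ordering. Some choice of labels is at least as good as the average. ∎

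By Markov's inequality, the energy per spin is also within $\varepsilon$ of the optimum with probability at least $1-\varepsilon$, for a suitable schedule and large $N$.

There is a deterministic version as well. A Metropolis update flips $\sigma_i$ exactly when $\sigma_ih_i$ lies below an independent random threshold, and skipping a site corresponds to the threshold $-\infty$. As in [FHS01], we may fix the best values of the thresholds. Thus threshold accepting [DS90], run for $T$ complete scans with a threshold sequence independent of $J$, also reaches $E_*-\varepsilon$.

When $\beta$ is small, reheating cannot be avoided.

**Proposition 1.** *Start from a uniform configuration and apply Metropolis updates for the SK model along any deterministic list of sites, at deterministic inverse temperatures $b_1,\dots,b_n\ge0$. Let $V=b_1+\sum_{k<n}|b_{k+1}-b_k|$. Then the expected final energy is at most $2VN$. In particular, monotone cooling up to $\beta$ gives at most $2\beta N$.*

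*Proof.* Let $\mu_k$ be the law after $k$ updates given $J$. Let $a_k=\mathbb E\mu_k(H)$, and let $r_k$ be the expected relative entropy of $\mu_k$ with respect to the uniform law. Then $a_0=r_0=0$.

Update $k$ does not increase the relative entropy with respect to the Gibbs measure at $b_k$. Hence $r_k-r_{k-1}\le b_k(a_k-a_{k-1})$, and summation by parts gives $r_k\le2V\max_j|a_j|$.

The Gibbs variational principle and Jensen's inequality give $\lambda a_k\le r_k+\lambda^2N/4$ for all real $\lambda$. So $a_k^2\le Nr_k$, and therefore $\max_j|a_j|\le2VN$. ∎

### 2.3 Organization of the proof

Section 4 shows that Algorithm 1 can resample a set of spins according to any odd Lipschitz function of the fields produced by other sets. Section 5 uses these updates to write any iterate of a first-order algorithm into the spins. Section 6 supplies the initialization.

## 3 Preliminaries

From now on $K$ and $\beta$ are fixed, $J$ is a deterministic $(K,\delta)$-admissible matrix, and $\beta_0\le\delta\le1$. We write $o(1)$ for a quantity that tends to zero as $\delta\to0$, with all parameters of the construction held fixed. The convergence is uniform in $N$, $J$, $\beta_0$ and the site.

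A *label set* is a set $\{i:\ell_i\in\Lambda'\}$ with $\Lambda'\subseteq\Lambda$. Its *density* is $|\Lambda'|/|\Lambda|$. We may always add *fresh labels* by replacing $\Lambda$ with a product of $\Lambda$ and another finite set. Fresh labels split a label set in any rational proportions. They also provide *masks*, meaning vectors of i.i.d. uniform signs. A fresh label is independent of the evolution before its first use.

**Lemma 1.** *Let $S$ be a label set of density $p$, and put $v_i(S)=\sum_{j\in S}J_{ij}^2$. Then $\mathbb E(v_i(S)-p)^2=o(1)$. If $\xi$ is an independent mask, then, given $S$, the law of $(J\xi_S)_i$ is within $C\delta$ of $\mathcal N(0,v_i(S))$ in the $1$-Wasserstein distance.*

*Proof.* The variable $v_i(S)$ has mean $p(J^2)_{ii}$ and variance at most $\sum_jJ_{ij}^4\le2\delta^2$. The second claim is the $L^1$ Berry–Esseen inequality, which bounds the distance for $\sum_ja_j\xi_j$ by $C\sum_j|a_j|^3/\sum_ja_j^2$. ∎

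**Lemma 2.** *Let $A$ and $W$ be disjoint label sets, where $A$ has density at most $\alpha$ and $W$ has density $w\le1/2$. Put $G=J\Pi_WJ$ and $\Gamma_a=\sum_{b\in A\setminus\{a\}}G_{ab}^2$. Then $G_{aa}=v_a(W)$ and $\mathbb E(\Gamma_a-2K^4\alpha)_+=o(1)$.*

*Proof.* Given $W$, the indicators of $b\in A$ are independent with means at most $2\alpha$. So $\Gamma_a$ has conditional mean at most $2K^4\alpha$ and conditional variance at most $\sum_{b\ne a}G_{ab}^4$. Write
$$G_{ab}=w(J^2)_{ab}+\sum_j(\mathbf 1_{j\in W}-w)J_{aj}J_{jb}.$$
For $b\ne a$, the fourth moment bound for independent sums gives
$$\mathbb EG_{ab}^4\le C\delta^2(J^2)_{ab}^2+C\delta^2K^2\sum_jJ_{aj}^2J_{jb}^2 .$$
The sum over $b$ is at most $CK^6\delta^2$. ∎

For a matrix $M$, let $M^\prec_{ij}=M_{ij}\mathbf 1\{j\prec i\}$. The next lemma is proved in the appendix.

**Lemma 3.** *Let $M$ be a fixed matrix and $P$ a label set of density $\gamma$. Then*
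$$\mathbb E\|M^\prec_{PP}\|_{\infty\to1}\le7\|M\|\gamma^{3/2}N .$$
*If $M$ is symmetric, the off-diagonal part of $M_{PP}$ therefore satisfies the same bound with $14$ in place of $7$.*

Suppose a pass takes the configuration $u$ to $u'$. When site $i\in P$ is visited, the spins in $P$ contribute
$$\big(J_{PP}^\prec u'+(J_{PP}^\prec)^\top u\big)_i\tag{2}$$
to its field. The absolute values of these contributions sum to at most $2\|J^\prec_{PP}\|_{\infty\to1}$.

An *operation* $\Phi$ is a Markov kernel on $\{\pm1\}^N$ that depends on $J$ and on some labels. We write $\Phi(\sigma)$ for its output law. Let $\Psi$ be another operation, or a schedule, that uses these labels and possibly fresh ones. Define
$$\operatorname{err}(\Psi,\Phi)=\mathbb E\max_\sigma\mathsf d\big(\Psi(\sigma),\Phi(\sigma)\big).$$
Here the fresh labels are averaged inside the law $\Psi(\sigma)$, and the outer expectation is over $\prec$ and the labels of $\Phi$. Thus an *input* may depend on $J$, on $\prec$ and on the old labels, but is independent of the fresh ones.

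**Definition 3.** A schedule $\mathsf S$ *implements $\Phi$ with error $\eta$* if $\operatorname{err}(\mathsf S,\Phi)\le\eta+o(1)$. The operation $\Phi$ is *realizable* if it can be implemented with every positive error. It is *stable* with constant $C_0$ if, for all labels and all $\sigma,\sigma'$,
$$\mathsf d(\Phi(\sigma),\Phi(\sigma'))\le C_0\sqrt{\mathsf d(\sigma,\sigma')}.$$

**Lemma 4.**

*(a) Suppose $\Phi_1,\dots,\Phi_n$ are stable with constant $C_0$ and are implemented with error $\eta$. Then their composition is implemented with an error that depends only on $n,C_0,\eta$ and tends to zero with $\eta$.*

*(b) If $\Psi$ is implemented with error $\eta$ and $\operatorname{err}(\Psi,\Phi)\le\eta'+o(1)$, then $\Phi$ is implemented with error $\eta+\eta'$.*

*Proof.* For (a), concatenate the schedules $\mathsf S_k$, giving each its own fresh labels. Condition on $\prec$ and on the labels of all the $\Phi_k$. Let $e_k$ be the largest distance, over initial configurations, between the two laws after $k$ steps. Stability and Jensen's inequality give
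$$e_k\le\max_\sigma\mathsf d(\mathsf S_k(\sigma),\Phi_k(\sigma))+C_0\sqrt{e_{k-1}}.$$
Take expectations and iterate. Part (b) follows from the triangle inequality, since averaging over the fresh labels of $\Psi$ cannot increase $\mathsf d$. ∎

## 4 From Metropolis updates to general update rules

We first define an idealized operation, called a probe, and show that Algorithm 1 implements it. We then compute how probes respond to fields, and combine them to obtain general update rules.

### 4.1 Probes

Let $\psi(h)=\operatorname{sign}(h)(1-e^{-2\beta|h|})$. Consider one spin in a fixed field $h$. A flip followed by a Metropolis update at $\beta$ replaces the spin by $\operatorname{sign}(h)$ with probability $|\psi(h)|$, and otherwise leaves it unchanged. We call this a *pulse*. Its transition probabilities are $2\beta$-Lipschitz in $h$, and it acts on the mean of the spin by
$$\mu\mapsto e^{-2\beta|h|}\mu+\psi(h).\tag{3}$$

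Let $A,S_1,\dots,S_k$ be disjoint label sets. We call $A$ the *target* and the $S_l$ the *sources*. The vector of *partial fields* at site $i$ is
$$s_i=\big((J\sigma_{S_1})_i,\dots,(J\sigma_{S_k})_i\big).$$
For $e\in\{-1,0,1\}^k$, let $U_e$ be the complement of $\bigcup_{l:e_l\ne0}S_l$.

**Definition 4.** A *probe* is specified by a finite list of rounds. Each round has a vector $e$ and a mask $\xi$. The mask is either new or the negative of the preceding mask; the second choice is allowed only when $e$ is unchanged.

At *resolution* $m$, the probe assigns the sites independently and uniformly to sets $Q_1,\dots,Q_m$. It then treats each *piece* $P=A\cap Q_j$ independently, with its own masks. The spins of $P$ start uniform. In each round, every $i\in P$ receives a pulse with field
$$e\cdot s_i+(J\xi_{U_e\setminus P})_i.\tag{4}$$
Spins outside $A$ do not change.

The sets $Q_j$ and the masks are part of the internal randomness of the probe. Note that the law of the new spins on $A$ depends on the input only through the source spins.

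The *response* $f:\mathbb R^k\to[-1,1]$ of a probe is the final mean of one initially uniform spin that receives pulses with fields $e\cdot s+Z$. Here $Z$ is a centered Gaussian variable whose variance is the density of $U_e$. It is redrawn or negated whenever the mask is. The response depends only on the rounds and on the densities of the sources.

In this section, $\varrho$ denotes any quantity of the form $\eta(m)+o(1)$, where $\eta(m)\to0$ as $m\to\infty$ with all other parameters fixed.

**Lemma 5.** *Flipping a label set is stable and is implemented with error zero. For a fixed probe, the following hold.*

*(a) The probe is stable with a constant independent of $m$, and is implemented with error $O(m^{-1/2})$.*

*(b) There is a function $X$ of the labels, with $\mathbb EX\le\varrho N$, such that for every input and every set $A'\subseteq[N]$ the output $\sigma'$ satisfies*
$$\|(\mathbb E'\sigma'-f(s))_A\|^2\le X,\qquad \mathbb E'\|J_{A'A}(\sigma'-f(s))\|^2\le4|A'|+X .$$
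*Here $\mathbb E'$ averages over the internal randomness of the probe.*

*Proof.* We carry out flips by hot passes. A hot update is rejected with probability at most $2\beta_0|h_i|$. By (2) with $P=[N]$, the conditional expected number of rejections in one pass is at most $4\beta_0\|J^\prec\|_{\infty\to1}$, whatever the input. By Lemma 3 this has mean $o(1)N$. The claim about flips follows.

(a) Run the probe from $\sigma$ and from $\tilde\sigma$ with the same randomness. In each round, the two vectors of fields differ by at most $2KN\sqrt{\mathsf d(\sigma,\tilde\sigma)}$ in $\ell^1$. Since pulses are Lipschitz in the field, the probe is stable uniformly in $m$.

To implement it, define the $Q_j$ by fresh labels and treat the pieces one after another. Let $\bar\sigma$ be the configuration when the treatment of $P$ begins. First multiply the spins of $P$ by a fresh mask. Then take fresh masks $\xi'$ that follow the pattern of the probe, and perform four passes in each round:

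1. Flip the sources with $e_l=-1$, and the sites of $U_e\setminus P$ with $\xi'_i=-1$.
2. Flip $P$.
3. Make a cold pass over $P$.
4. Repeat step 1.

Couple this with the probe that has the corresponding initial spins and the masks $\xi=\xi'\bar\sigma$. These are uniform and independent of the past, so the probe has the correct law. Use the same uniform variables for the cold updates and for the pulses.

Let $Y$ be the total number of rejected hot updates, so that $\mathbb EY=o(1)N$. During step 3, the configuration outside $P$ agrees with the one that produces (4), except at $Y$ sites at most. By (2), the actual fields on $P$ differ from (4) in $\ell^1$ by at most
$$2\|J^\prec_{PP}\|_{\infty\to1}+2K\sqrt{NY}.$$
Apart from rejected hot updates, a new disagreement arises with conditional probability at most $2\beta$ times the difference of the fields. Now sum over the rounds and the $m$ pieces. By Lemma 3, the expected number of disagreements is $(O(m^{-1/2})+o(1))N$.

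(b) Let $b=(\mathbb E'[\sigma'\mid Q_1,\dots,Q_m]-f(s))_A$. By (3), the final mean of a spin is a Lipschitz function of its fields. Lemma 1 therefore gives, for $i\in P$,
$$b_i^2\le C\sum_e\big(\delta^2+|v_i(U_e\setminus P)-\operatorname{density}(U_e)|\big).$$
The right side does not depend on the input. Since $P$ has density at most $1/m$, its sum over $i\in A$ has mean at most $(C/m+o(1))N$.

Put $\zeta=(\sigma'-f(s))_A-b$ and $M=J_{AA'}J_{A'A}$. Then $\|M\|\le K^2$ and $\operatorname{tr}M\le2|A'|$. Given the $Q_j$, the vectors $\zeta_{Q_j}$ are independent and centered. Their entries are bounded by $2$ and have variance at most $1$. Lemma 3, applied to each $Q_j$, gives
$$\mathbb E'\langle\zeta,M\zeta\rangle=\sum_j\mathbb E'\langle\zeta_{Q_j},M\zeta_{Q_j}\rangle\le2|A'|+56K^2m^{-1/2}N .$$
Both claims now follow, using Jensen's inequality and $\|J_{A'A}(\zeta+b)\|^2\le2\langle\zeta,M\zeta\rangle+2K^2\|b\|^2$. ∎

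### 4.2 Response functions

The next lemma is where the Metropolis rule is essential.

**Lemma 6 (Amplifier).** *For every $\kappa_0$ there are a list of rounds and a constant $C_*$ with the following property. For any single source of density at most $1/2$, the response satisfies*
$$|f(s)-\kappa s|\le C_*s^2\qquad(s\in\mathbb R)$$
*for some $\kappa\in[\kappa_0,C_*]$.*

*Proof.* Use $2\nu$ rounds with $e=1$ and masks $\xi,-\xi,\xi,-\xi,\dots$. The fields alternate between $s+Z$ and $s-Z$, where $Z$ has variance in $[1/2,1]$.

Suppose $Z=\pm z$ with $z>|s|$, and put $q=e^{-2\beta z}$. By (3), each pair of rounds acts by
$$\mu\mapsto q^2\mu\pm\big(2qe^{\pm2\beta s}-1-q^2\big).$$
Iterate from $\mu=0$ and average over the two signs. The result is
$$\phi_\nu(z)\sinh(2\beta s),\qquad\text{where}\quad \phi_\nu(z)=\frac{1-e^{-4\nu\beta z}}{\sinh(2\beta z)}\le2\nu .$$

The event $|Z|\le|s|$ has probability at most $2|s|$. On it, the final mean has absolute value at most $8\nu\beta|s|$. This proves the bound for $|s|\le1$, with $\kappa=2\beta\,\mathbb E\phi_\nu(|Z|)$ and a constant depending only on $\nu$ and $\beta$. For $|s|>1$ it follows from $|f|\le1$.

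Finally, the density of $|Z|$ is bounded below on $[0,1]$, and
$$\int_0^1\phi_\nu(z)\,dz\ \uparrow\ \int_0^1\frac{dz}{\sinh(2\beta z)}=\infty\qquad(\nu\to\infty).$$
So $\kappa\ge\kappa_0$ for large $\nu$. ∎

**Lemma 7 (Separation).** *Fix the sources, and let $\mathcal D\subset\mathbb R^k$ be compact with $\mathcal D\cap(-\mathcal D)=\emptyset$. There are $c>0$ and responses $f_1,\dots,f_n$ such that $\bar f=\frac1n\sum_rf_r$ is at least $c$ on $\mathcal D$ and at most $-c$ on $-\mathcal D$.*

*Proof.* Responses are continuous and odd. The negative of a response is a response, obtained by negating every $e$. Let $\mathcal V$ be their linear span.

Appending a round with vector $e$ and a new mask turns $f$ into $q_ef+\psi_e$, where
$$q_e(s)=\mathbb E\exp(-2\beta|e\cdot s+Z|),\qquad\psi_e(s)=\mathbb E\psi(e\cdot s+Z).$$
Since $\psi_e$ is itself a response, $\mathcal V$ is closed under multiplication by polynomials in the $q_e$.

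Each $q_e$ is a strictly decreasing function of $|e\cdot s|$. The numbers $|s_j|$ and $|s_j+s_l|$ determine $s$ up to sign. By the Stone–Weierstrass theorem, polynomials in the $q_e$ are therefore dense among the even continuous functions on $\mathcal D\cup(-\mathcal D)$.

Let $\psi_j$ be the function $\psi_e$ for the $j$-th basis vector $e$. It vanishes only when $s_j=0$. Let $\chi$ equal $\pm1$ on $\pm\mathcal D$. Since $0\notin\mathcal D$, we may write
$$\chi=\sum_j\psi_j\cdot\frac{\chi\psi_j}{\sum_l\psi_l^2},$$
and each fraction is even and continuous. Hence some element of $\mathcal V$ is at least $1/2$ on $\mathcal D$. Absorb the signs of its coefficients into the responses, approximate the coefficients by rationals, and normalize. ∎

### 4.3 Computing a sign

**Proposition 2.** *Let $B,S_1,\dots,S_k$ be disjoint label sets, let $\mathcal D$ be as in Lemma 7, and let $\varepsilon>0$. There is a finite sequence of flips and probes, all with targets inside $B$, with the following property. At resolution $m$ and for every input, the expected number of sites $a\in B$ with $s_a\in\mathcal D$ and final spin $-1$, or with $s_a\in-\mathcal D$ and final spin $+1$, is at most $(18\varepsilon+\varrho)N$.*

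*Proof.* We may assume that $B$ has positive density. Make the following choices in order.

- Take $c$ and $f_1,\dots,f_n$ from Lemma 7, repeating the list so that $n\ge1/(c^2\varepsilon)$.
- Take a rational $w>0$ such that $nw$ is at most $\varepsilon$ and at most half the density of $B$.
- Take $\kappa_0$ so large that $(\kappa_0w)^2\ge13/(c^2\varepsilon)$. Require also that $\mathbb E\psi(y+Z)\ge1-\varepsilon$ whenever $y\ge c\kappa_0wn/2$ and $Z$ is a centered Gaussian variable of variance at most $1$. Fix the amplifier of Lemma 6.

Use fresh labels to split $B$ into sets $W_1,\dots,W_n$ of density $w$ and *cells* of a small density $\alpha$, chosen below. Put $W=\bigcup_rW_r$.

Treat the cells one at a time, each with a fresh mask $\xi$. For a cell $A$, do the following for $r=1,\dots,n$:

1. Apply the probe with response $f_r$ and target $A$. Call the new spins $u^r$.
2. Multiply the spins of $A$ by $\xi$.
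3. Apply the amplifier with source $A$ and target $W_r$. Call the new spins $\tau^r$.

Then apply a one-round probe with $e=1$, source $W$ and target $A$. Finally, multiply the spins of $A$ by $\xi$ once more.

The spins in $S_1,\dots,S_k$ never change. Given the labels and the input, $u^1,\dots,u^n$ are therefore independent, and their laws do not depend on $\xi$. In particular, $y^r=\xi u^r$ is uniform on $\{\pm1\}^A$ given the sets $A$ and $W_r$. Extend these vectors by zero, put $h=Jy^r$, and let $f$ be the response of the amplifier. Then
$$J\tau^r-\kappa wy^r=J(\tau^r-f(h))_{W_r}+J(f(h)-\kappa h)_{W_r}+\kappa(J\Pi_{W_r}J-wI)y^r .$$

We bound the expected squared norm of each term restricted to $A$.

- The first is at most $(4\alpha+\varrho)N$, by Lemma 5(b).
- The second is at most $(3K^2C_*^2\alpha^2+o(1))N$, because $\mathbb Eh_i^4\le3\,\mathbb Ev_i(A)^2$.
- The third equals $\kappa^2\,\mathbb E\sum_{a\in A}[(v_a(W_r)-w)^2+\Gamma_a]$. By Lemmas 1 and 2, this is at most $(2K^4C_*^2\alpha^2+o(1))N$.

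For $\alpha$ small enough, we obtain
$$\mathbb E\|(J\tau^r-\kappa wy^r)_A\|^2\le(13\alpha+\varrho)N.\tag{5}$$
Independence and Lemma 5(b) also give
$$\mathbb E\Big\|\Big(\frac1n\sum_ru^r-\bar f(s)\Big)_A\Big\|^2\le\Big(\frac\alpha n+\varrho\Big)N.\tag{6}$$

Let $\hat h_a=\xi_a\sum_r(J\tau^r)_a$. This is $\xi_a$ times the partial field read by the last probe. By (5), (6) and our choices,
$$\mathbb E\sum_{a\in A}\Big(\frac{\hat h_a}{\kappa wn}-\bar f(s_a)\Big)^2\le(4c^2\varepsilon\alpha+\varrho)N .$$
So the difference in parentheses exceeds $c/2$ in absolute value at no more than $(16\varepsilon\alpha+\varrho)N$ sites on average.

At every other site with $s_a\in\pm\mathcal D$, we have $\pm\hat h_a\ge c\kappa wn/2$. By the choice of $\kappa_0$ and Lemma 5(b), the last probe makes at most $(\varepsilon\alpha+\varrho)N$ mistakes at these sites on average. Sum over the cells, of which there are at most $1/\alpha$, and count every site of $W$ as a mistake. ∎

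### 4.4 Gates

**Definition 5.** Let $B,S_1,\dots,S_k$ be disjoint label sets, with $S_1$ of positive density. A *gate* with target $B$ resamples the spins $i\in B$ independently with means $F(\ell_i;s_i)$, and leaves the other spins unchanged. Each $F(\ell;\cdot):\mathbb R^k\to[-1,1]$ is required to be odd and Lipschitz.

Sources may be subdivided. A gate may therefore also use the field $J(\xi\sigma)_{S_l}$, for a mask $\xi$ given by the labels.

**Proposition 3.** *Every gate is stable and realizable.*

*Proof.* Stability follows from $\|J\|\le K$ and the Lipschitz property. By splitting $B$ and using Lemma 4(a), we may assume that $F$ does not depend on the label.

Let $1/\theta$ be a large integer. Take fresh labels $U_i$ that are uniform on the midpoints of the partition of $[-1,1]$ into $1/\theta$ equal intervals. Take also a fresh mask $\xi$, and put $s^0=J(\xi\sigma)_{S_1}$. Define
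$$\sigma_i^*=\operatorname{sign}\big(F(s_i)-U_i\operatorname{sign}(s^0_i)\big),\qquad i\in B .$$
Given the input, the old labels and $\xi$, the variables $U_i\operatorname{sign}(s_i^0)$ are i.i.d. and uniform on the grid. So the $\sigma_i^*$ are independent, with means within $\theta$ of $F(s_i)$.

Split $S_1$ according to $\xi$. Then $s_i$ and $s_i^0$ are linear functions of the new vector $\tilde s_i$ of partial fields. For each grid point $u$, set
$$\mathcal D_u=\big\{\tilde s:\ \|\tilde s\|\le1/\theta,\ \ |s^0|\ge\theta,\ \ F(s)-u\operatorname{sign}(s^0)\ge\theta\big\}.$$
This set is compact, and it is disjoint from its negative because $F$ is odd. Moreover, $\sigma_i^*=\pm1$ when $\tilde s_i\in\pm\mathcal D_{U_i}$.

A site can fail to satisfy $\tilde s_i\in\pm\mathcal D_{U_i}$ in three ways.

- We may have $\|\tilde s_i\|>1/\theta$. This happens at no more than $K^2\theta^2N$ sites, since $\sum_i\|\tilde s_i\|^2\le K^2N$.
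- We may have $|s_i^0|<\theta$. By Lemma 1 this has probability at most $C\theta+o(1)$, where $C$ depends on the density of $S_1$.
- We may have $|F(s_i)-U_i\operatorname{sign}(s_i^0)|<\theta$. This has probability at most $2\theta$.

For each $u$ in turn, apply Proposition 2 to $B\cap\{U_i=u\}$ and $\mathcal D_u$, with $\varepsilon=\theta^2$. The sources never change, so the resulting operation $\Psi$ and the gate $\Phi$ satisfy $\operatorname{err}(\Psi,\Phi)\le C\theta+\varrho$.

The number of flips and probes in $\Psi$ does not depend on $m$, and neither do their stability constants. By Lemmas 4(a) and 5(a), $\Psi$ is implemented with an error that tends to zero as $m\to\infty$. Choose $\theta$ small, then $m$ large, and apply Lemma 4(b). ∎

## 5 From update rules to first-order algorithms

### 5.1 Reliable storage

With gates available, we can store spins with a much smaller error. Let $A$ and $W$ be disjoint label sets, where $A$ has density at most $\alpha$ and $W$ has density $w\in[\alpha^{1/8},1/2]$. Put $\kappa=\alpha^{-1/4}$.

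To *store $A$ in $W$*, take a fresh mask $\xi$ and apply the gate with target $W$ and means $\operatorname{cl}(\kappa J(\xi\sigma)_A)$. Let $\tau$ be the new spins on $W$, extended by zero. The *decoded value* at $a\in A$ is
$$\hat\sigma_a=\xi_a\operatorname{cl}\Big(\frac{2(J\tau)_a}{\kappa w}\Big).$$
This is an odd Lipschitz function of the partial field from $W$. Later gates may therefore use it for as long as $W$ is untouched.

**Lemma 8.** *For every input, the expected number of $a\in A$ at which $\hat\sigma_a$ differs from the stored spin is at most $(C\exp(-c\alpha^{-1/4})+o(1))N$. The constants $c,C>0$ depend only on $K$.*

*Proof.* Given $A$ and $W$, the vector $y=(\xi\sigma)_A$ is uniform. Put $h=\kappa Jy$. In the notation of Lemma 2,
$$(J\tau)_a-\kappa wy_a=\kappa(v_a(W)-w)y_a+\kappa\!\!\sum_{b\in A\setminus\{a\}}\!\!G_{ab}y_b+\big(J(\tau-\operatorname{cl}h)_W\big)_a+\big(J(\operatorname{cl}h-h)_W\big)_a .$$
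Decoding is exact if each of the four terms is at most $\kappa w/8$ in absolute value.

The first term violates this bound with probability $o(1)$, by Lemma 1. By Lemma 2, $\Gamma_a\le3K^4\alpha$ with probability $1-o(1)$. Hoeffding's inequality then bounds the probability for the second term by $2e^{-cw^2/\alpha}+o(1)$. Given $h$, the third term is a sum of independent centered variables, so its probability is at most $2e^{-c\kappa^2w^2}$. Both $w^2/\alpha$ and $\kappa^2w^2$ are at least $\alpha^{-1/4}$.

For the last term, note that $v_i(A)\le2\alpha$ with probability $1-o(1)$. In that case $h_i$ is subgaussian with variance parameter $2\alpha^{1/2}$. In every case its conditional second moment is at most $2\kappa^2$. Hence
$$\mathbb E\|\operatorname{cl}h-h\|^2\le\big(C\exp(-c\alpha^{-1/2})+o(1)\big)N .$$
Since $\kappa w\ge1$, the last term violates the bound at no more than $64K^2\|\operatorname{cl}h-h\|^2$ sites. ∎

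### 5.2 Writing an iterate into the spins

Fix a label set $R$ with density in $(0,1)$. Fix also odd Lipschitz functions $\tilde F_t(\ell;\cdot):\mathbb R^t\to[-1,1]$. Define
$$x^0=\sigma_R,\qquad x_i^t=\mathbf 1\{i\notin R\}\,\tilde F_t\big(\ell_i;(Jx^0)_i,\dots,(Jx^{t-1})_i\big).\tag{7}$$
These vectors depend on the configuration only through $\sigma_R$. For a label set $B$ disjoint from $R$, let $\mathrm{Load}(t,B)$ be the operation that resamples the spins of $B$ independently with means $x_i^t$ and leaves all other spins unchanged.

**Proposition 4.** *For every $t\ge1$ and every label set $B$ disjoint from $R$, the operation $\mathrm{Load}(t,B)$ is stable and realizable.*

*Proof.* Stability holds because $\sigma\mapsto x^t$ is Lipschitz in the Euclidean norm, uniformly in $N$. We prove realizability by induction on $t$. For $t=1$ the operation is a gate. Let $t\ge2$, and assume the claim for all smaller indices and all targets.

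**The construction.** Fix a small rational $w>0$ and then a large integer $L$. Use fresh labels to split the complement of $R$ into a workspace $W$ of density $w$ and *pages* $V_1,\dots,V_L$ of equal density. Split each $B\cap V_p$ into $L^{48}$ cells of equal density.

Let $W_0$ be half of $W$. Split the other half equally into sets $W_{q,j,r}$, for $1\le q\le L$, $1\le j<t$ and $1\le r\le L^4$. For large $L$, these sets have density at least $L^{-6}$, and $W_0$ has density at least $L^{-1/8}$. So we may store a page in $W_0$ with $\alpha=1/L$, and a cell in $W_{q,j,r}$ with $\alpha=L^{-48}$.

**Algorithm 2.** For each $p$ and each cell $A\subseteq V_p$, do the following.

1. For each $q\ne p$:
   - (a) Store $V_q$ in $W_0$.
   - (b) For each $j$ and $r$, perform three operations. Apply $\mathrm{Load}(j,V_q)$. Apply the gate with target $A$ and means $\operatorname{cl}((J\sigma_{V_q})_a/L)$, and call its output $u^{q,j,r}$. Store $A$ in $W_{q,j,r}$.
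   - (c) Restore $V_q$ by the gate whose means are the values decoded from $W_0$.
2. Let $\hat u^{q,j,r}_a$ be the value decoded from $W_{q,j,r}$, and put $\hat y_a^j=L^{-3}\sum_{q\ne p}\sum_r\hat u_a^{q,j,r}$. Apply the gate with target $A$ and means
$$\tilde F_t\big(\ell_a;(J\sigma_R)_a,\hat y_a^1,\dots,\hat y_a^{t-1}\big).$$

Each storage uses its own fresh mask. Algorithm 2 is a finite composition of stable realizable operations, so it is realizable by Lemma 4(a). It remains to compare it with $\mathrm{Load}(t,B)$. The set $R$ is never a target, so the vectors $x^j$ stay fixed throughout. Constants below may depend on $t$ and on the functions $\tilde F_j$, but not on $w$ or $L$.

**Decoding errors.** Call a site *spoiled* if one of its decoded values is wrong at some point. There are at most $tL^{54}$ storages. By Lemma 8, the expected fraction of spoiled sites is at most
$$CL^{54}\exp(-cL^{1/4})+o(1).\tag{8}$$
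An unspoiled site outside $W$ is restored exactly each time its page is borrowed. If it lies outside $B$, it ends with its initial spin. If it lies in $B$, it ends with the spin that it receives in step 2. In that case $\hat y_a^j$ equals
$$y_a^j=L^{-3}\sum_{q\ne p}\sum_ru_a^{q,j,r}.$$

**Measurement errors.** Condition on the labels and the input. For fixed $a$ and $j$, the variables $u_a^{q,j,r}$ are independent, because each follows a new load. Thus $y_a^j$ has variance at most $L^{-6}L^5=1/L$.

Let $\tau^q$ consist of independent spins on $V_q$ with means $x^j$, extended by zero. For $a\in B\cap V_p$, the conditional mean of $y_a^j$ is
$$\sum_{q\ne p}L\,\mathbb E\operatorname{cl}\big((J\tau^q)_a/L\big).$$
We have $|L\operatorname{cl}(y/L)-y|\le y^2/L$ and $\sum_q\|J\tau^q\|^2\le K^2N$. So removing the clipping changes these means by at most $K^2N/L$ in total. Without the clipping, the mean is
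$$\sum_{q\ne p}(Jx^j_{V_q})_a=(Jx^j)_a-(Jx^j_W)_a-(Jx^j_{V_p})_a .$$

The contribution of $W$ has $\ell^1$ norm at most $K\sqrt w\,N$. The last term contributes at most $\sum_p\|J_{V_pV_p}\|_{\infty\to1}$ in $\ell^1$. By Lemma 3 this has mean at most $14KL^{-1/2}N$. Altogether,
$$\mathbb E\sum_{a\in B\setminus W}|y_a^j-(Jx^j)_a|\le C(\sqrt w+L^{-1/2})N.\tag{9}$$

**Conclusion.** Couple step 2 with $\mathrm{Load}(t,B)$ by using the same uniform variable at each site, and count all of $W$ as an error. Since $\tilde F_t$ is Lipschitz, (8) and (9) show that the expected fraction of disagreements is at most
$$C\big(\sqrt w+L^{-1/2}+L^{54}\exp(-cL^{1/4})\big)+o(1).$$
Choose $w$ small, then $L$ large, and apply Lemma 4(b). ∎

## 6 Proof of Theorem 1

Let $\theta>0$ be small and rational. Let the labels independently provide the variables $\omega_i$ of Definition 2, a mask $\chi$, and a set $R$ of density $\theta$. For $y^0\in\mathbb R$ and $y\in\mathbb R^{t-1}$, define
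$$\tilde F_t(\ell_i;y^0,y)=\frac{1+\gamma}2F_t(\omega_i;y)-\frac{1-\gamma}2F_t(\omega_i;-y),\qquad\gamma=\chi_i\operatorname{cl}(y^0/\theta).$$
This function is odd and Lipschitz in $(y^0,y)$, with values in $[-1,1]$.

Consider the operation that multiplies the whole configuration by a fresh mask and then applies $\mathrm{Load}(t_*,[N]\setminus R)$. By Lemma 5, Proposition 4 and Lemma 4(a), it is realizable. We compare its output with that of the first-order algorithm.

After the first step, $\sigma_R$ is uniform, whatever the initial configuration. Put
$$g_i=\chi_i\operatorname{sign}((J\sigma_R)_i).$$
These signs are i.i.d., uniform and independent of $\omega$, so we may use them in (1). Let
$$\mathcal E=R\cup\{i:|(J\sigma_R)_i|<\theta\}.$$
By Lemma 1, $\mathbb E|\mathcal E|\le(C\sqrt\theta+o(1))N$.

For $i\notin\mathcal E$ we have $\gamma=g_i$, so the recursions (1) and (7) apply the same function at site $i$. Therefore
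$$\|x^t-z^t\|\le2\sqrt{|\mathcal E|}+CK\sum_{1\le j<t}\|x^j-z^j\|,$$
where $C$ depends on the functions $F_t$ but not on $\theta$. Induction gives $\|x^{t_*}-z^{t_*}\|\le C\sqrt{|\mathcal E|}$.

Round both vectors with the same uniform variables, and count all of $R$ as an error. The two output laws are then within $C\theta^{1/4}+o(1)$ in $\mathsf d$.

Choose $\theta$ so that $C\theta^{1/4}\le\varepsilon/3$. Next choose a schedule that implements the operation with error $\varepsilon/3$. Finally choose $\delta$ so that the $o(1)$ terms sum to at most $\varepsilon/3$. ∎

## A Appendix

### A.1 Interactions within a random set

*Proof of Lemma 3.* Generate $\prec$ from i.i.d. uniform times in $[0,1]$. For a dyadic interval $I$ of length $2^{-k}$, let $S$ and $S'$ be the sites of $P$ whose times lie in the right and left halves of $I$, respectively. Almost surely,
$$M^\prec_{PP}=\sum_IM_{SS'}.$$
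A site belongs to each of $S$ and $S'$ with probability $q=\gamma2^{-k-1}\le1/2$.

Condition on $S'$. The indicators $\eta_i=\mathbf 1\{i\in S\}$ are independent, with means at most $2q$. We have
$$\|M_{SS'}\|_{\infty\to1}=\max_y\sum_i\eta_i|(My)_i|,$$
where $y$ ranges over vectors supported on $S'$ with $\|y\|_\infty\le1$. Let $\epsilon_i$ be independent uniform signs. Symmetrization and the contraction principle bound the conditional expectation by
$$2q\max_y\|My\|_1+2\,\mathbb E\sum_{j\in S'}\Big|\sum_i\epsilon_i\eta_iM_{ij}\Big|\le2q\|M\|\sqrt{N|S'|}+2\sqrt{2q}\,\|M\|\,|S'| .$$
Averaging over $S'$ gives $\mathbb E\|M_{SS'}\|_{\infty\to1}\le5\|M\|q^{3/2}N$. There are $2^k$ intervals of length $2^{-k}$, and
$$\sum_{k\ge0}2^k\cdot5\,(\gamma2^{-k-1})^{3/2}\le7\gamma^{3/2}.$$
This proves the first claim. If $M$ is symmetric, the off-diagonal part of $M_{PP}$ equals $M^\prec_{PP}+(M^\prec_{PP})^\top$, and transposition preserves $\|\cdot\|_{\infty\to1}$. ∎
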